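# Superpolynomial Convergence of a Memoryless Incremental Algorithm for Subanalytic Hierarchical Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies incremental algorithms without memory, in which one vector circulates among the agents and each agent applies a step of predetermined size with its own operator. We consider hierarchies, of any finite depth, of variational inequalities for sums of monotone, Lipschitz continuous, subanalytic operators. We construct a step-size schedule that depends only on the agents' levels and needs no knowledge of an error bound. With gradient steps and steps along the line through the initial point, the error after $n$ sweeps is at most $\exp(-\exp((\log n)^c))$ for every $c<1/2$, which decays faster than every power of $n$. With proximal steps as well, it is at most $\exp(-n^c)$ for every $c<1/8$. These bounds hold for almost every initial point and all sufficiently large $n=2^k$. For a single strongly monotone sum, the first bound holds for every initial point, and subanalyticity can be replaced by Hölder continuity of the derivatives near the solution. The step sizes take both signs and are unbounded, and exact arithmetic is assumed. Applications to network resource allocation and optimal control are given.

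**Keywords** decentralized optimization · hierarchical variational inequality · incremental algorithm · negative step size · subanalytic operator · superpolynomial convergence

**Mathematics Subject Classification** 65K15 · 90C25 · 32B20

## 1 Introduction

In a hierarchical convex optimization problem, the solution set of each stage is the constraint set of the next. Iiduka [15] considered three stages: a common fixed point problem, a variational inequality, and a strongly convex minimization. His motivation was network resource allocation, where every constraint and every utility function is the private information of one agent. He therefore proposed an incremental algorithm, in which a single vector is passed around a ring of agents.

Such algorithms [5,22] are *memoryless*: no agent retains a past iterate, a gradient, or a multiplier. Their weakness is their speed. The agents' operators do not usually vanish at the solution, so each step pushes the iterate away from it. Even for one strongly convex sum, the standard incremental gradient method has error of order $1/n$ [14], and polynomial lower bounds are known for constant step sizes under other orderings [23,25]. The established remedy is to add memory [7,16]. For stationary resolvent splittings that evaluate each resolvent once per iteration, additional memory is provably necessary when there are three or more operators [20,24].

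Hierarchies add a second difficulty. The existing methods for three or more stages rely on error bounds whose orders enter the choice of the step sizes [9,19], and the known rates are polynomial [17,26]. The paper [15] aimed at convergence without such restrictions, suggested a stretched-exponential rate in its Remark 4.1, and left deeper hierarchies open. Its convergence theorem is not correct as stated (see Subsection 3.1). The question behind it remains: can the choice of step sizes alone make a memoryless algorithm solve hierarchical problems that fast?

The main contribution of this paper (Theorem 4.1) is a positive answer for subanalytic data, a class that contains both applications in [15]. The algorithm uses gradient steps, proximal steps, and a Halpern-type anchor step. One schedule gives the rate $\exp(-n^c)$, for every $c<1/8$, on all monotone Lipschitz subanalytic hierarchies with a given assignment of agents to levels. This holds in every dimension, for almost every initial point, along $n=2^k$. Without proximal steps the rate is still superpolynomial.

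Another contribution (Theorem 4.2) concerns ordinary finite sums. Suppose that the components are convex with Lipschitz gradients, the sum is strongly convex, and the Hessians are Hölder continuous near the minimizer. Then the cyclic incremental gradient method with weight decay converges superpolynomially along $n=2^k$ under one predetermined schedule. Memory is therefore not necessary for superpolynomial convergence, even on nonlinear problems.

The proofs rest on one observation. The anchor step can shrink the iterate until it hardly affects the operators, and can later enlarge it again. In between, the agents can compute a vector, use it, and erase it. We show that Newton's method and high-order extrapolation can be carried out in this way with little overhead.

The results concern what is possible in this model, and they do not provide a practical method. The step sizes have both signs and extreme magnitudes, we give no bound on the working precision, and the index from which the estimates hold depends on the problem. Proposition 4.1 shows that neither conventional step sizes nor a fast rate at every intermediate point can be demanded.

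Section 2 collects the preliminaries. Section 3 states the problem and discusses related work. Section 4 presents the algorithm, its analysis, and the applications. Section 5 concludes the paper.

## 2 Mathematical preliminaries

We use the Euclidean norm on $\mathbb R^N$ and $\mathbb C^N$ and the induced operator norms. $\mathrm{Id}$ is the identity, $P_C$ is the metric projection onto $C$, and $DF$ is the derivative of $F$.

### 2.1 Monotonicity and variational inequalities

An operator $A\colon\mathbb R^N\to\mathbb R^N$ is *monotone* if $\langle x-y,A(x)-A(y)\rangle\ge0$ for all $x,y$. It is *$\kappa$-strongly monotone* if this inner product is at least $\kappa\|x-y\|^2$, where $\kappa>0$. If $A$ is monotone and continuous and $\mu\geq 0$, then $(\mathrm{Id}+\mu A)^{-1}$ is everywhere defined and nonexpansive. For a nonempty closed convex set $C$, let
$$\mathrm{VI}(C,A):=\{x\in C:\langle y-x,A(x)\rangle\ge0\ \text{ for all } y\in C\}.$$

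**Proposition 2.1** *Let $B$ be monotone and Lipschitz continuous, and let $E$ be $\kappa$-strongly monotone and $L$-Lipschitz continuous.*

(i) *$\mathrm{VI}(C,B)=\{x\in C:\langle y-x,B(y)\rangle\ge0\text{ for all }y\in C\}$, and this set is closed and convex. The set $\mathrm{VI}(C,E)$ is a singleton.*

(ii) *$\mathrm{Id}-(\kappa/L^2)E$ is a contraction with constant $\sqrt{1-\kappa^2/L^2}$.*

(iii) *If $C':=\mathrm{VI}(C,B)\ne\emptyset$, then the point $x_t$ of $\mathrm{VI}(C,B+tE)$ converges to the point of $\mathrm{VI}(C',E)$ as $t\downarrow0$.*

*Proof* These facts are standard [13]; we recall (iii). For $y\in C'$ we have $\langle x_t-y,B(x_t)\rangle\ge0$. Hence $\langle y-x_t,E(x_t)\rangle\ge0$, and so $\kappa\|x_t-y\|^2\le\langle y-x_t,E(y)\rangle$. Thus $(x_t)$ is bounded. Its cluster points lie in $C'$ by continuity, and in $\mathrm{VI}(C',E)$ by (i). □

### 2.2 Subanalytic operators and extrapolation

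A *restricted analytic function* is a function that is real analytic near $[-1,1]^k$ and is redefined to be zero outside this cube. A set or function is *globally subanalytic* if it is definable in the real field with these functions. We call an operator *subanalytic* if its restriction to each closed ball is globally subanalytic. Semialgebraic operators and real analytic operators are subanalytic.

A *term* is a function built from coordinates and real constants by addition, multiplication, restricted analytic functions, inversion (with $0^{-1}:=0$), and $k$th roots (set to zero at negative arguments).

**Proposition 2.2** [11], [12, Section 2, in particular Corollary 2.15] *Every globally subanalytic set is a finite Boolean combination of sets $\{\tau>0\}$, where $\tau$ is a term. For every globally subanalytic function $g$, there are finitely many terms such that $g$ equals one of them at each point.*

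The indicator function of $\{\tau>0\}$ is the term $\sqrt\tau\,(\sqrt\tau)^{-1}$. Consequently, every globally subanalytic function on $\mathbb R^k$ is itself a term.

**Proposition 2.3** *Let $Y$ be holomorphic near $\{|s|\le1/2\}$ with $\|Y(s)-Y(0)\|\le1$ there. For $p\geq1$ and $0\le j\le p$, put $s_j:=(p+j)/(16p)$ and $c_j:=\prod_{i\ne j}s_i/(s_i-s_j)$. Then*
$$\sum_j|c_j|\le16^p,\qquad \Big\|Y(0)-\sum_jc_jY(s_j)\Big\|\le3^{-p-1}.$$

*Proof* We have $|c_j|\le(2p)^p/(j!(p-j)!)$, so the sum is at most $(4p)^p/p!\le(4e)^p$. By Hermite's formula, the interpolation error at $0$ is
$$\frac1{2\pi\mathrm i}\oint_{|s|=1/2}\frac{Y(s)-Y(0)}s\prod_j\frac{s_j}{s_j-s}\,ds.$$
Each factor of the product has modulus at most $1/3$. □

## 3 Hierarchical constrained optimization problem

Let the set of agents $\mathcal I:=\{1,\dots,I\}$ be partitioned into levels $\mathcal I_1,\dots,\mathcal I_m$.

**Assumption 3.1**

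(A1) *Each $A_i\colon\mathbb R^N\to\mathbb R^N$ $(i\in\mathcal I)$ is monotone and Lipschitz continuous.*

(A2) *With $B_\ell:=\sum_{i\in\mathcal I_\ell}A_i$ and $C_0:=\mathbb R^N$, the sets $C_\ell:=\mathrm{VI}(C_{\ell-1},B_\ell)$ $(\ell=1,\dots,m)$ are nonempty.*

**Problem 3.1** *Under Assumption 3.1, given $x_0\in\mathbb R^N$, find $x^\star:=P_{C_m}(x_0)$.*

If $B_m$ is strongly monotone, then $C_m$ is a singleton and $x^\star$ does not depend on $x_0$.

### 3.1 Problems related to Problem 3.1 and their algorithms

Let $T_1,\dots,T_K$ be nonexpansive with a common fixed point $y$. Since $\langle x-T_k(x),x-y\rangle\ge\frac12\|x-T_k(x)\|^2$, the zeros of $\sum_k(\mathrm{Id}-T_k)$ are exactly the common fixed points. The problem of [15] is therefore the case $m=3$, with the operators $\mathrm{Id}-T_k$ on the first level and gradients of strongly convex functions on the third. Lexicographic minimization [9] of convex functions with Lipschitz gradients is the case in which all $A_i$ are gradients.

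Theorem 4.1 of [15] gives the second and third levels step sizes $\lambda_n$ and $\alpha_n$, respectively, with $\lambda_n/\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Take $N=1$, $T_1=\mathrm{Id}$, the operator $x-1$ on the second level, and the objective $x^2/2$ on the third. The solution is $1$, but the iteration
$$x_{n+1}=(1-\lambda_n)(1-\alpha_n)x_n+\lambda_n$$
converges to $0$. The corrected version of [26] identifies the same phenomenon for a centralized method. We use no convergence result from [15].

For three levels, [26] proves the rate $\mathcal O(n^{-1/6})$ under error bounds and $\mathcal O(n^{-1/2})$ for affine solution sets. The complexity bound in [17], under a Hölder error bound, is $\mathcal O(\delta^{-8})$ in its best regime. These results cover data that need not be subanalytic. Subanalyticity does imply local error bounds of some order, but our schedules do not depend on that order.

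Our constructions borrow several ideas.

- Long and negative step sizes are used for centralized problems in [1,27].
- Computing a value, using it, and erasing it goes back to Bennett [4] and to the register programs of Ben-Or and Cleve [3]. That limits make very small registers more powerful appears in [8].
- Inexact Newton methods are analyzed in [10].
- Extrapolation in a regularization parameter is studied in [2], and Puiseux expansions of solution paths are used in [6,21].

The new ingredient is the calculus in Subsections 4.1 and 4.2, which performs these computations with one vector and black-box nonlinear operators.

## 4 Memoryless incremental algorithm

**Algorithm 1** Incremental algorithm for Problem 3.1

**Require:** $x_0\in\mathbb R^N$, $\alpha_n\in\mathbb R$, $\lambda_{n,i}\in\mathbb R$, $\mu_{n,i}\ge0$

1. **for** $n=0,1,2,\dots$ **do**
2. &emsp; $x_{n,0}:=\alpha_nx_0+(1-\alpha_n)x_n$
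3. &emsp; **for** $i=1,\dots,I$ **do**
4. &emsp;&emsp; $x_{n,i}:=(\mathrm{Id}+\mu_{n,i}A_i)^{-1}\big(x_{n,i-1}-\lambda_{n,i}A_i(x_{n,i-1})\big)$
5. &emsp; **end for**
6. &emsp; $x_{n+1}:=x_{n,I}$
7. **end for**

Step 2 is a gradient step for the fixed function $\frac12\|\cdot-x_0\|^2$. When $x_0=0$, it is weight decay. A *schedule* is a choice of all the numbers $\alpha_n,\lambda_{n,i},\mu_{n,i}$. It is *explicit* if every $\mu_{n,i}$ is zero.

**Theorem 4.1** *For every partition $\mathcal I_1,\dots,\mathcal I_m$, there are two schedules with the following properties. Suppose that Assumption 3.1 holds, in any dimension $N$, and that every $A_i$ is subanalytic. Let $x_0$ lie outside a Lebesgue null set that depends on the operators.*

(i) *The first schedule is explicit. For every $c<1/2$ and all sufficiently large $n$ of the form $2^k$, it gives*
$$\|x_n-x^\star\|\le\exp\big(-\exp((\log n)^c)\big).\tag{1}$$

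(ii) *For every $c<1/8$ and all sufficiently large $n$ of the form $2^k$, the second schedule gives*
$$\|x_n-x^\star\|\le\exp(-n^c).\tag{2}$$

**Theorem 4.2** *For every $I$, there are two schedules with the following properties. Suppose that $m=1$, that* (A1) *holds in any dimension, and that $\sum_iA_i$ is strongly monotone. Let $x_0$ be arbitrary.*

(i) *The first schedule is explicit. If every $A_i$ has a Hölder continuous derivative near $x^\star$, it gives* (1) *for every $c<1/2$ and all sufficiently large $n=2^k$.*

(ii) *If every $A_i$ is real analytic near $x^\star$, the second schedule gives* (2) *for every $c<1/7$ and all sufficiently large $n=2^k$.*

The schedules do not depend on the dimension, the Lipschitz constants, or any modulus or exponent. Between the indices $2^k$, the iterates may be far from $x^\star$. The next proposition explains why unusual step sizes and some restriction on the indices are needed.

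**Proposition 4.1**

(i) *For every $\epsilon>0$, there are a semialgebraic problem with $N=I=1$ and an interval of initial points such that every schedule with all parameters in $[0,1]$ has $|x_n-x^\star|\ge n^{-\epsilon}$ for all large $n$.*

(ii) *Let $N=m=1$, $A_1(x)=a(x-1)$, and $A_2(x)=b(x+1)$, and fix $x_0$. No schedule makes the errors of all points produced by the individual anchor, gradient, and proximal steps summable for all $a,b>0$.*

*Proof* (i) Take an odd integer $a>1+1/\epsilon$, and let $A_1(x)=x^a$ on $[-1,1]$, extended affinely. Let $x_0>0$ be so small that $x-2x^a$ increases on $[0,x_0]$. All points remain in $(0,x_0]$, and the anchor step does not decrease them. Hence $x_{n+1}\ge x_n-2x_n^a$, which gives $x_n^{1-a}=\mathcal O(n)$.

(ii) Suppose that such a schedule exists. Here $x^\star=(a-b)/(a+b)$ and $A_i(x^\star)\ne0$. Choosing $a,b$ with $x^\star\ne x_0$ shows that the step sizes are absolutely summable. The iterates are rational functions of $(a,b)$. They therefore converge locally uniformly on $\mathbb C^2$ outside a locally finite union of lines $a=\mathrm{const}$ and $b=\mathrm{const}$. On this connected set, the holomorphic limit satisfies $(a+b)x_\infty=a-b$. This is impossible at a point $(a,-a)$ with $a\ne0$. □

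### 4.1 Computation with a single vector

Move the origin to $x_0$. The available steps are then
$$Z_c:=c\,\mathrm{Id}\ \ (c\in\mathbb R),\qquad G_i^\gamma:=\mathrm{Id}-\gamma A_i\ \ (\gamma\in\mathbb R),\qquad J_i^\gamma:=(\mathrm{Id}+\gamma A_i)^{-1}\ \ (\gamma\ge0).$$
A *word* is a finite composition of these steps with specified numerical parameters. Its *length* is the number of factors $G_i^\gamma$ and $J_i^\gamma$. It is *explicit* if it has no factor $J_i^\gamma$. Consecutive scalings merge, so Algorithm 1 can execute a word of length $n$ in $n+1$ sweeps.

Fix a class of tuples $(A_i)$ satisfying (A1), in any dimensions, with a common bound on the Lipschitz constants and on $\|A_i(0)\|$. The maps and vectors below depend on the tuple. Words and numerical coefficients do not. *Uniformly* means uniformly over the class and, for maps, over each ball centered at the origin.

A map $F$ is *admissible* if $\|F(0)\|$ and its Lipschitz constant are bounded over the class. We write $\operatorname{cost}(F)\le n$ if $F$ is admissible and, for all $r,\epsilon>0$, there is one word $W$ of length at most $n$ such that
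$$\|W(x)-F(x)\|\le\epsilon\quad\text{for all }\|x\|\le r\text{ and all tuples in the class.}$$
The *explicit cost* is defined with explicit words. The cost of a vector $y$ is the cost of the translation $\tau_y(x):=x+y$. Thus a vector of small cost can be added to the iterate without destroying what the iterate already holds.

**Lemma 4.1** *The following hold for both kinds of cost.*

(i) *$\operatorname{cost}(F\circ F')\le\operatorname{cost}(F)+\operatorname{cost}(F')$. If $F$ is admissible and is a uniform limit of maps of cost at most $n$, then $\operatorname{cost}(F)\le n$.*

(ii) *For $c,c'\in\mathbb R$,*
$$\operatorname{cost}(cy+c'y')\le\operatorname{cost}(y)+\operatorname{cost}(y'),\qquad\operatorname{cost}(A_i(y))\le2\operatorname{cost}(y)+1.$$

(iii) *Suppose that the $A_i$ are differentiable at $y$, uniformly over the class, and let $M:=\sum_iDA_i(y)$. For every real polynomial $\psi$ of degree at most $d$,*
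$$\operatorname{cost}(\psi(M)v)\le(d+1)\operatorname{cost}(v)+dI\,(4\operatorname{cost}(y)+2).$$

*Proof* (i) First choose a word $W'$ close to $F'$ on the given ball. Its values there are uniformly bounded, so choose $W$ close to $F$ on a ball containing them. Then
$$\|WW'x-FF'x\|\le\|WW'x-FW'x\|+\mathrm{Lip}(F)\,\|W'x-F'x\|.$$
The second assertion follows from the definition.

(ii) The zero vector has cost $0$, and $\tau_{cy}=Z_c\tau_yZ_{1/c}$ for $c\ne0$. This gives the first inequality. The second follows from (i) and
$$Z_{1/\delta}\,\tau_{-y}\,G_i^{-\delta}\,\tau_y\,Z_\delta(x)=x+A_i(y+\delta x)\longrightarrow x+A_i(y)\qquad(\delta\to0).\tag{3}$$

(iii) For fixed $h$,
$$Z_{1/\delta}\,\tau_{-y-hA_i(y)}\,G_i^{-h}\,\tau_y\,Z_\delta\longrightarrow\mathrm{Id}+hDA_i(y)\qquad(\delta\to0).$$
Hence the linear map $L_h:=\prod_i(\mathrm{Id}+hDA_i(y))$ has cost at most $I(4\operatorname{cost}(y)+2)$. Moreover, $(L_h-\mathrm{Id})/h\to M$ uniformly as $h\to0$. Define numbers $c_j=c_j(h)$ by $\psi((\xi-1)/h)=\sum_{j=0}^dc_j\xi^j$. Then
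$$\tau_{c_0v}L_h\tau_{c_1v}L_h\cdots L_h\tau_{c_dv}(x)=L_h^dx+\psi\Big(\frac{L_h-\mathrm{Id}}h\Big)v\longrightarrow x+\psi(M)v.$$
Apply (i). □

Each use of (3) doubles the cost, so iterating it is expensive. The next lemma will let us recover the result of a long computation at polynomial cost.

**Lemma 4.2** *Let $W$ be a bijection and $o$ a vector with*
$$\operatorname{cost}(W)+\operatorname{cost}(W^{-1})+2\operatorname{cost}(o)\le n.$$
*Suppose that $W$ and $W^{-1}$ have uniformly bounded first and second derivatives on balls of a fixed radius about $o$ and $W(o)$, respectively. Put $Q:=DW(o)^{-1}$. Then, for every real polynomial $\psi$ of degree at most $d$,*
$$\operatorname{cost}\big(\psi(Q)\,Q\,W(o)\big)\le(2d+1)n.$$

*Proof* Taylor's formula gives the uniform limits
$$Z_{1/\delta}\,\tau_{-o}\,W^{-1}\,\tau_{\delta v}\,W\,\tau_o\,Z_\delta\to\tau_{Qv},\qquad Z_{1/\delta}\,\tau_{-o}\,W^{-1}\,Z_{1+\delta}\,W\,\tau_o\,Z_\delta\to\tau_{QW(o)}$$
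as $\delta\to0$. Thus $\operatorname{cost}(Qv)\le\operatorname{cost}(v)+n$, and $w:=QW(o)$ has cost at most $n$. Horner's rule evaluates $\psi(Q)w$ with $d+1$ multiples of $w$ and $d$ multiplications by $Q$. □

### 4.2 Proof of Theorem 4.2

For $R\ge2$, put $\kappa:=1/R$ and $L:=IR$. Let $\mathcal K_R$ be the class of tuples with the following properties:

- each $A_i$ is monotone and $R$-Lipschitz continuous, and $\|A_i(0)\|\le R$;
- $H:=\sum_iA_i$ is $\kappa$-strongly monotone, with zero $z$;
- each $A_i$ is differentiable on the open ball of radius $\kappa$ about $z$, and $\|DA_i(x)-DA_i(y)\|\le R\|x-y\|^\kappa$ there.

Let $\mathcal K_R^\omega$ be the subclass in which each $A_i$ extends holomorphically to the complex ball of radius $\kappa$ about $z$, with first and second derivatives bounded by $R$ there. Both classes increase with $R$. In this subsection, constants in cost bounds depend only on $I$ and $R$.

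Put $\gamma:=\kappa/L^2$ and $\varrho:=\sqrt{1-\kappa^2/L^2}$, and iterate $y\mapsto y-\gamma H(y)$ from $0$. Since $\|z\|\le LR$, Proposition 2.1(ii) and Lemma 4.1(ii) give the following fact.

(F) *For every $\epsilon>0$, some vector within $\epsilon$ of $z$ has explicit cost bounded in terms of $I$, $R$, and $\epsilon$.*

**Lemma 4.3** *On $\mathcal K_R$, for every integer $p\ge2$, some vector within $2^{-p}$ of $z$ has explicit cost at most $\exp(C\log^2p)$.*

*Proof* Let $\psi_d(\xi):=\gamma\sum_{j=0}^d(1-\gamma\xi)^j$. For $\|y-z\|\le\kappa/2$, put $M:=DH(y)$ and
$$y^+:=y-\psi_d(M)H(y).$$
We have $\|\mathrm{Id}-\gamma M\|\le\varrho$ and $\psi_d(M)=(\mathrm{Id}-(\mathrm{Id}-\gamma M)^{d+1})M^{-1}$, so $\|\psi_d(M)\|\le2R$. Also $\|H(y)-M(y-z)\|\le L\|y-z\|^{1+\kappa}$. Therefore
$$\|y^+-z\|\le\varrho^{d+1}\|y-z\|+2RL\|y-z\|^{1+\kappa}.\tag{4}$$
Lemma 4.1(ii) and (iii) give
$$\operatorname{cost}(y^+)+1\le7I(d+1)(\operatorname{cost}(y)+1).\tag{5}$$

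Choose $\epsilon_0\in(0,\kappa/2]$ with $4RL\epsilon_0^{\kappa/2}\le1$, and put $\epsilon_{j+1}:=\epsilon_j^{1+\kappa/2}$. Start from a vector within $\epsilon_0$ of $z$, given by (F). At step $j$, use the least $d$ with $\varrho^{d+1}\le\epsilon_j/2$. By (4), the error after $j$ steps is at most $\epsilon_j$. Accuracy $2^{-p}$ is reached in $\mathcal O(\log p)$ steps, each with $d=\mathcal O(p)$. The claim follows from (5). □

**Lemma 4.4** *On $\mathcal K_R^\omega$, for every integer $p\ge2$, some vector within $2^{-p}$ of $z$ has cost at most $Cp^7$.*

*Proof* We first approximate $z$ by a combination of Taylor coefficients of a flow, and then bound the cost of that combination.

*Step 1: the approximation.* Let $r:=\kappa/(2L)\le1/8$. On the complex ball $\|x-z\|\le r$, we have $\|DH(x)-DH(z)\|\le\kappa/2$, and hence
$$\operatorname{Re}\langle H(x),x-z\rangle\ge\tfrac\kappa2\|x-z\|^2.$$
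By (F), there is a vector $o$ of cost $\mathcal O(1)$ such that $b:=H(o)$ satisfies $\|b\|\le\kappa r/16$. Then $\|o-z\|\le r/16$, and $b$ also has cost $\mathcal O(1)$. Consider
$$\partial_t\phi=V_\theta(\phi):=-H(\phi)+(1-\theta)b,\qquad\phi(0,\theta)=o.$$
For real $t\ge0$ and complex $|\theta|<2$,
$$\tfrac12\partial_t\|\phi-z\|^2\le-\tfrac\kappa2\|\phi-z\|^2+|1-\theta|\,\|b\|\,\|\phi-z\|.$$
Thus the solution exists for all $t\geq0$, stays within $3r/8$ of $z$, and is holomorphic in $\theta$. Since $\phi(t,0)=o$, we can write $\phi=o+\sum_{k\ge1}\theta^k\phi_k(t)$, and Cauchy's estimate gives $\|\phi_k(t)\|\le r2^{-k}$. Also $\|\phi(t,1)-z\|\le re^{-\kappa t/2}$. With $T:=2Rp$, we obtain
$$\Big\|z-o-\sum_{k=1}^p\phi_k(T)\Big\|\le2r\,2^{-p}.\tag{6}$$

Now let $t$ be complex. The function $w=\phi-o$ solves $\partial_tw=-(H(o+w)-H(o))-\theta b$ with $w(0)=0$. For $|t|\le2T$ and $|\theta|\le e^{-2LT}$, all Picard iterates satisfy
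$$\|w\|\le|\theta|\,\|b\|\,(e^{L|t|}-1)/L\le r/16.$$
They converge uniformly on this polydisc. Hence
$$\phi=o+\sum_{j,k\ge1}c_{j,k}t^j\theta^k,\qquad\|c_{j,k}\|\le r(2T)^{-j}e^{2LTk}.$$
Put $d:=\lceil8LR\rceil p^2$ and
$$y:=o+\sum_{k=1}^p\sum_{j=1}^dc_{j,k}T^j.$$
The terms with $k\le p$ and $j>d$ have total norm at most $rp\,e^{4LRp^2}2^{-d}\le r2^{-p}$. Together with (6), this gives $\|y-z\|\le2^{-p}$.

*Step 2: Taylor coefficients in $t$.* Fix a real $\theta\in[0,e^{-2LT}]$. For small $h>0$, define
$$S:=\tau_{h(1-\theta)b}\,J_I^h\cdots J_1^h,\qquad\text{so that}\qquad S^{-1}=G_1^{-h}\cdots G_I^{-h}\,\tau_{-h(1-\theta)b}.$$
Both maps have cost $\mathcal O(1)$. Below, error terms are uniform over the class but may depend on $p$.

By the contraction principle, $S$ extends holomorphically to $\|x-z\|\le r$, where $S=\mathrm{Id}+hV_\theta+\mathcal O(h^2)$. Let $f$ be bounded and holomorphic on a ball about $z$ of radius at most $r$. On each smaller concentric ball, Cauchy's estimates give
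$$(f\circ S-f)/h=Df\,V_\theta+\mathcal O(h\sup\|f\|).$$
The operation $f\mapsto Df\,V_\theta$ is differentiation along the flow. Applying the estimate $j\le d$ times on shrinking balls containing $o$, starting from $f=\mathrm{Id}$, yields
$$h^{-j}\sum_{n=0}^j(-1)^{j-n}\binom jnS^n(o)=\partial_t^j\phi(0,\theta)+\mathcal O(h).\tag{7}$$

For $n\le d$, the maps $W:=S^n$ and $W^{-1}$ are holomorphic and equal to $\mathrm{Id}+\mathcal O(h)$ on $\|x-z\|\le r/2$. Lemma 4.2 therefore applies, with $Q=\mathrm{Id}+\mathcal O(h)$. Taking $\psi(\xi):=\sum_{j=0}^d(1-\xi)^j$, we find that
$$\psi(Q)QW(o)=W(o)-(\mathrm{Id}-Q)^{d+1}W(o)=S^n(o)+\mathcal O(h^{d+1})$$
has cost $\mathcal O(d^2)$. Substituting these vectors for $S^n(o)$ in (7) changes the left side by $\mathcal O(h)$. Thus
$$g(\theta):=\sum_{j=0}^d\frac{T^j}{j!}\,\partial_t^j\phi(0,\theta)$$
is a uniform limit of linear combinations of $d+1$ vectors of cost $\mathcal O(d^2)$. By Lemma 4.1, $\operatorname{cost}(g(\theta))=\mathcal O(d^3)$.

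*Step 3: Taylor coefficients in $\theta$.* The function $g$ is holomorphic and uniformly bounded for $|\theta|\le e^{-2LT}$, and $y=\sum_{k=0}^pg^{(k)}(0)/k!$. Replace the derivatives by forward differences of width $\epsilon$ and let $\epsilon\to0$. This expresses $y$ as a uniform limit of linear combinations of $g(0),g(\epsilon),\dots,g(p\epsilon)$. Hence $\operatorname{cost}(y)=\mathcal O(pd^3)=\mathcal O(p^7)$. □

The next lemma removes the dependence of the schedule on the class.

**Lemma 4.5** *Let $\mathcal A_1,\mathcal A_2,\dots$ be classes of problems. Suppose that on $\mathcal A_j$, for every integer $p\ge2$, some vector within $2^{-p}$ of $x^\star$ has*

(a) *explicit cost at most $\exp(C_j\log^2p)$, or*

(b) *cost at most $C_jp^a$,*

*where the same alternative and the same $a>0$ apply to all $j$. Then one schedule works for every problem that belongs to $\mathcal A_j$ for all large $j$. In case* (a) *it is explicit and gives* (1) *for all $c<1/2$. In case* (b) *it gives* (2) *for all $c<1/a$. Both bounds hold for all sufficiently large $n=2^k$.*

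*Proof* Choose $j_k\to\infty$ so slowly that $C_{j_k}\le\log k$ for large $k$. Let $p_k$ be the largest integer for which the cost bound, with $\log k$ in place of $C_{j_k}$, is at most $2^{k-1}-1$. Choose a word of at most this length that approximates the corresponding translation at $x=0$ to within $2^{-p_k}$ on $\mathcal A_{j_k}$.

In sweeps $2^{k-1},\dots,2^k-1$, apply $Z_0$, then this word, and then zero step sizes. Use zero step sizes for the finitely many small $k$. For each problem under consideration and all large $k$,
$$\|x_{2^k}-x^\star\|\le2^{1-p_k}.$$
In case (a), $\log p_k$ has order $\sqrt{k/\log k}$. In case (b), $p_k$ has order $(2^k/\log k)^{1/a}$. □

*Proof of Theorem 4.2* Each problem in (i) belongs to $\mathcal K_R$ for all large $R$, and each problem in (ii) belongs to $\mathcal K_R^\omega$ for all large $R$. Apply Lemmas 4.3, 4.4, and 4.5. □

### 4.3 Proof of Theorem 4.1

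We reduce Problem 3.1 to a small number of strongly monotone sums. For $t\in(0,1)^m$, put $w_i:=t_1\cdots t_{\ell-1}$ for $i\in\mathcal I_\ell$, and $\beta:=t_1\cdots t_m$. Let $X(t,v)$ be the unique solution of
$$\sum_{i\in\mathcal I}w_iA_i(x)+\beta(x-v)=0.\tag{8}$$
The left side of (8) is $E_0(x)$, where $E_m(x):=x-v$ and $E_{\ell-1}:=B_\ell+t_\ell E_\ell$. Applying Proposition 2.1(iii) $m$ times gives
$$\lim_{t_m\downarrow0}\cdots\lim_{t_1\downarrow0}X(t,v)=P_{C_m}(v).\tag{9}$$

For an integer $q\ge1$, define coordinates $\sigma\in(0,\infty)^m$ by
$$t_\ell=(\sigma_\ell\,t_{\ell+1})^q\qquad(\ell=1,\dots,m),\qquad t_{m+1}:=1.$$
We call them the *$q$-coordinates*. The following is a form of the preparation theorem for subanalytic functions (cf. [18]). We prove the version that we need.

**Lemma 4.6** *Let $g(t,v)$ be bounded and globally subanalytic. For almost every $u\in\mathbb R^N$, there is $q$ such that $g$, in the $q$-coordinates, agrees near $(\sigma,v)=(0,u)$ with a function analytic at $(0,u)$. The same then holds for every multiple of $q$.*

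*Proof* The $q$-coordinates $\sigma$ and the $kq$-coordinates $\sigma'$ are related by
$$\sigma_\ell=(\sigma'_\ell)^k\,t_{\ell+1}^{k-1}.\tag{10}$$
Thus $\sigma_\ell$ is a monomial in $\sigma'$ divisible by $\sigma'_\ell$, which proves the last assertion. Moreover, $\sigma_\ell^{1/k}$ is a monomial in $\sigma'$.

Call a function *normal at $u$* if, in some $q$-coordinates near $(0,u)$, it is identically zero or equals $\sigma^\nu U(\sigma,v)$, where $\nu\in\mathbb Z^m$ and $U$ is analytic with $U(0,u)\ne0$. This property passes to multiples of $q$. A normal function has constant sign near $(0,u)$. If it is bounded, then $\nu\geq0$, so it is analytic. By Proposition 2.2, it suffices to show that every term is normal at almost every point.

We first prove the following claim: *if a function equals a Laurent monomial in $\sigma$ times a function $F$ analytic at $(0,u)$, then it is normal at almost every point near $u$.*

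Write $F=\sum_\nu a_\nu(v)\sigma^\nu$ for $v$ in a ball about $u$. We may assume $F\not\equiv0$. Let $\nu$ be the lexicographically least exponent with $a_\nu\not\equiv0$. Group the other exponents by the first index at which they differ from $\nu$. This gives
$$F=\sigma^\nu\Big(a_\nu(v)+\sum_{\ell=1}^m\sigma_\ell\prod_{j>\ell}\sigma_j^{-\nu_j}\,F_\ell(\sigma,v)\Big)$$
with analytic $F_\ell$. Take $k>\max_j\nu_j$. The monomial $t_{\ell+1}$ is divisible by $\prod_{j>\ell}\sigma_j$. Hence, by (10), $\sigma_\ell\prod_{j>\ell}\sigma_j^{-\nu_j}$ is a monomial in $\sigma'$ with nonnegative exponents that is divisible by $\sigma'_\ell$. The bracket is therefore analytic in $(\sigma',v)$ and equals $a_\nu(v)$ at $\sigma'=0$. The zero set of $a_\nu$ is null, and the claim follows.

By a countable covering, a function that satisfies the hypothesis of the claim at almost every $u$ is normal almost everywhere. We now use induction on terms.

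- Coordinates, constants, and sums of normal functions satisfy the hypothesis of the claim.
- Products and inverses of normal functions are normal. So are roots, by the remark after (10).
- Consider a restricted analytic function of $g_1,\dots,g_k$. At almost every $u$, all $g_j$ and all $1-g_j^2$ are normal. If some $1-g_j^2$ is negative near $(0,u)$, the composite vanishes there. Otherwise every $g_j$ is bounded by $1$, and hence analytic. The composite is then analytic, and the claim applies. □

For an integer $D\ge2$, define a curve and a constant by
$$t_\ell(s):=s^{D^{m+1-\ell}},\qquad R_D:=16^{5(D+D^2+\cdots+D^m)}.$$

**Lemma 4.7** *Under the assumptions of Theorem 4.1, for almost every $x_0$ there is an integer $q$ such that the following hold for all sufficiently large multiples $D$ of $q$.*

(i) *$Y(s):=X(t(s),x_0)$ extends holomorphically to a neighborhood of $\{|s|\le1/2\}$, with $Y(0)=x^\star$ and $\|Y(s)-x^\star\|\le1$ on this disc.*

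(ii) *For $s\in[1/16,1/8]$, after the origin is moved to $x_0$, the tuple $(w_1A_1,\dots,w_IA_I,\beta\,\mathrm{Id})$ at $t=t(s)$ belongs to the class $\mathcal K_{R_D}^\omega$ with $I+1$ operators.*

*Proof* For each integer $n\geq1$, define $X^n:=X$ where $t\in(0,1)^m$ and $\|X\|\le n$. Elsewhere, let $X^n$ be a fixed vector of norm $n+1$. By (8), the maps $X^n$ and $A_i\circ X^n$ are bounded and globally subanalytic. Take $x_0$ outside the countably many null sets given by Lemma 4.6 for their components.

Fix $n>\|x^\star\|+1$. In some $q$-coordinates, $X^n$ and the $A_i\circ X^n$ have holomorphic extensions near $(0,x_0)$. By (9), choosing $t_m,t_{m-1},\dots,t_1$ successively small produces points with $\sigma\to0$ and $X(t,x_0)\to x^\star$. The extension of $X^n$ therefore has the value $x^\star$ at $(0,x_0)$, and so $X^n=X$ nearby. Fix a complex neighborhood of $(0,x_0)$ on which these identities hold at the real points with $\sigma>0$, all the extensions are bounded, and $\|X-x^\star\|\le1$.

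Let $q$ divide $D$, with $D\ge2q$. Along $t(s)$, we have $\sigma_m=s^{D/q}$ and $\sigma_\ell=t_{\ell+1}^{D/q-1}$ for $\ell<m$. Each is a power of $s$ with an integer exponent of at least $D/q$. For large $D$, the disc $|s|\le1/2$ is thus mapped into the chosen neighborhood. This proves (i).

For (ii), let $C,c,c'$ denote positive constants independent of $D$ and $s$. The map $F(v):=X(t(s),v)$ is holomorphic and bounded on a fixed ball about $x_0$. Its second derivative is therefore bounded by $C$ on a smaller ball. For real $v$, equation (8) gives
$$v=F(v)+\beta^{-1}\sum_iw_iA_i(F(v)).$$
Lipschitz continuity then implies $\|DF(x_0)^{-1}\|\le C/\beta$. Hence, for suitable $c,c'$ and $\|x-F(x_0)\|\le c\beta^2$, the map
$$v\mapsto v-DF(x_0)^{-1}(F(v)-x)$$
is a contraction of the complex ball $\|v-x_0\|\le c'\beta$ into itself. Its fixed point defines a holomorphic inverse of $F$ that is real at real points.

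Consequently, $A_i=(A_i\circ F)\circ F^{-1}$ has a holomorphic extension, bounded by $C$, to the ball of radius $c\beta^2$ about $Y(s)$. On the ball of half this radius, its first two derivatives are bounded by $C\beta^{-4}$. The operator in (8) is $\beta$-strongly monotone. For large $D$, $\beta$ is small uniformly in $s\in[1/16,1/8]$, so the tuple belongs to $\mathcal K^\omega_{\beta^{-5}}$. Finally, $\beta^{-5}\le R_D$. □

*Proof of Theorem 4.1* Let $\mathcal A_j$ consist of the problems, together with their initial points, for which Lemma 4.7(i) and (ii) hold with $D=(j+1)!$. By that lemma, each subanalytic problem belongs to $\mathcal A_j$ for all large $j$, for almost every $x_0$. Move the origin to $x_0$.

A word for the tuple in Lemma 4.7(ii) is also a word for $(A_i)$, of no greater length. Indeed, the weights $w_i$ are known numbers, and the steps for $\beta\,\mathrm{Id}$ are scalings. Explicit words remain explicit.

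Fix $j$ and $p\ge2$, and let $s_k$ and $c_k$ $(0\le k\le p)$ be as in Proposition 2.3. By Lemma 4.3 or Lemma 4.4, there are vectors $y_k$ with $\|y_k-Y(s_k)\|\le2^{-6p}$. Their explicit cost is at most $\exp(C\log^2(6p))$ in the first case, and their cost is at most $C(6p)^7$ in the second. Here $C$ depends only on $j$ and the partition. Proposition 2.3 gives
$$\Big\|x^\star-\sum_kc_ky_k\Big\|\le3^{-p-1}+16^p\,2^{-6p}\le2^{-p}.$$
By Lemma 4.1(ii), $\sum_kc_ky_k$ has explicit cost at most $\exp(C_j\log^2p)$ in the first case, and cost at most $C_jp^8$ in the second. Lemma 4.5 completes the proof. □

### 4.4 Application to network utility maximization

Consider the allocation problem of [15, Subsection 4.2]. Link $l$ has a capacity half-space $K_l$. Source $s$ has a demand half-space $D_s=\{x:x_s\ge r_s\}$ and a utility $u_s(x)=\omega_s\log(x_s+p_s)$, with $\omega_s,p_s>0$. The set $K$ of nonnegative rate vectors satisfying all capacity constraints is nonempty and compact. The task is to maximize $\sum_su_s$ over the minimizers on $K$ of $\frac12\sum_s\eta_s\,\mathrm d(x,D_s)^2$, where $\eta_s>0$.

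Take the following operators on the three levels:

1. $\mathrm{Id}-P_{K_l}$ for each link, and $\mathrm{Id}-P_{\mathbb R^N_+}$;
2. $\eta_s(\mathrm{Id}-P_{D_s})$ for each source;
3. $-\nabla u_s$ for each source, with $u_s$ continued to $x_s<0$ by its second-order Taylor polynomial at $0$.

All these operators are monotone, Lipschitz continuous, and semialgebraic. Compactness gives (A2), and strict concavity makes $C_3$ a singleton. Theorem 4.1 therefore gives (1) or (2) along $n=2^k$, for almost every initial point. The links keep no prices, the sources keep no past rates, and the demands may be incompatible with the capacities.

### 4.5 Application to stochastic linear-quadratic control

In [15, Subsection 4.3], a control problem leads to three closed convex semialgebraic sets $K_1,K_2,K_3$ of symmetric matrices. One maximizes the trace over the points of $K_1\cap K_2$ nearest to $K_3$. Assume that this problem has a solution and that the three projections are available.

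Put $\mathrm{Id}-P_{K_1}$ and $\mathrm{Id}-P_{K_2}$ on the first level, $\mathrm{Id}-P_{K_3}$ on the second, and the constant gradient of $-\mathrm{Tr}$ on the third. Theorem 4.1 applies without the quadratic perturbation of the trace used in [15]. Moreover, for every nonempty closed convex set $K$,
$$\big(\mathrm{Id}+\mu(\mathrm{Id}-P_K)\big)^{-1}=\mathrm{Id}-\frac\mu{1+\mu}(\mathrm{Id}-P_K).$$
The proximal step of a constant operator is also a gradient step. Hence, for almost every initial point, the rate (2) is attained along $n=2^k$ using only relaxed projections, translations, and the anchor step.

The same conclusion holds for every consistent semialgebraic convex feasibility problem, including degenerate semidefinite ones.

## 5 Conclusion and future work

This paper showed that predetermined signed step sizes make a memoryless incremental algorithm converge superpolynomially along $n=2^k$, in exact arithmetic. The result covers strongly monotone sums with Hölder continuous derivatives near the solution. It also covers monotone Lipschitz subanalytic hierarchies of any finite depth, for almost every initial point. For these hierarchies, proximal steps give a rate of the stretched-exponential form suggested in [15].

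Three questions remain. The exponent $1/8$ comes from a direct count, and we do not know the optimal one. We do not know whether explicit schedules attain (2) for general subanalytic operators. Finally, it would be useful to determine how much of the acceleration survives when the step sizes or the working precision are bounded.

## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. Journal of the ACM **72** (2025)
2. Bach, F.: On the effectiveness of Richardson extrapolation in data science. SIAM Journal on Mathematics of Data Science **3**, 1251–1277 (2021)
3. Ben-Or, M., Cleve, R.: Computing algebraic formulas using a constant number of registers. SIAM Journal on Computing **21**, 54–58 (1992)
4. Bennett, C.H.: Logical reversibility of computation. IBM Journal of Research and Development **17**, 525–532 (1973)
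5. Bertsekas, D.P.: Incremental proximal methods for large scale convex optimization. Mathematical Programming **129**, 163–195 (2011)
6. Bewley, T., Kohlberg, E.: The asymptotic theory of stochastic games. Mathematics of Operations Research **1**, 197–208 (1976)
7. Blatt, D., Hero, A.O., Gauchman, H.: A convergent incremental gradient method with a constant step size. SIAM Journal on Optimization **18**, 29–51 (2007)
8. Bringmann, K., Ikenmeyer, C., Zuiddam, J.: On algebraic branching programs of small width. Journal of the ACM **65** (2018)
9. Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. SIAM Journal on Optimization **15**, 555–572 (2005)
10. Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM Journal on Numerical Analysis **19**, 400–408 (1982)
11. Denef, J., van den Dries, L.: $p$-adic and real subanalytic sets. Annals of Mathematics **128**, 79–138 (1988)
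12. van den Dries, L., Macintyre, A., Marker, D.: The elementary theory of restricted analytic fields with exponentiation. Annals of Mathematics **140**, 183–205 (1994)
13. Facchinei, F., Pang, J.S.: Finite-Dimensional Variational Inequalities and Complementarity Problems I, II. Springer, New York (2003)
14. Gürbüzbalaban, M., Ozdaglar, A., Parrilo, P.A.: Convergence rate of incremental gradient and incremental Newton methods. SIAM Journal on Optimization **29**, 2542–2565 (2019)
15. Iiduka, H.: Decentralized hierarchical constrained convex optimization. Optimization and Engineering **21**, 181–213 (2020)
16. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. In: Advances in Neural Information Processing Systems 26 (2013)
17. Lampariello, L., Sagratella, S., Sasso, V.G.: On the complexity of subgradient methods for trilevel hierarchical generalized variational inequalities. Optimization Online (2026)
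18. Lion, J.M., Rolin, J.P.: Théorème de préparation pour les fonctions logarithmico-exponentielles. Annales de l'Institut Fourier **47**, 859–884 (1997)
19. Maingé, P.E., Moudafi, A.: Strong convergence of an iterative method for hierarchical fixed-point problems. Pacific Journal of Optimization **3**, 529–538 (2007)
20. Malitsky, Y., Tam, M.K.: Resolvent splitting for sums of monotone operators with minimal lifting. Mathematical Programming **201**, 231–262 (2023)
21. Morgan, A.P., Sommese, A.J., Wampler, C.W.: A power series method for computing singular solutions to nonlinear analytic systems. Numerische Mathematik **63**, 391–409 (1992)
22. Nedić, A., Bertsekas, D.P.: Incremental subgradient methods for nondifferentiable optimization. SIAM Journal on Optimization **12**, 109–138 (2001)
23. Rajput, S., Lee, K., Papailiopoulos, D.: Permutation-based SGD: Is random optimal? In: International Conference on Learning Representations (2022)
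24. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Mathematical Programming **182**, 233–273 (2020)
25. Safran, I., Shamir, O.: How good is SGD with random shuffling? In: Conference on Learning Theory (2020)
26. Shafiei, A., Kungurtsev, V., Marecek, J.: Trilevel and multilevel optimization using monotone operator theory. arXiv:2105.09407, corrected version
27. Shugart, H., Altschuler, J.M.: Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423 (2025)
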